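\documentclass[letterpaper,10pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}

\let\le\leqslant
\let\ge\geqslant
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\ee}{\mathrm e}
\newcommand{\ii}{\mathrm i}
\newcommand{\calA}{\mathcal A}
\newcommand{\calT}{\mathcal T}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{\LARGE\bf Multi-agent deployment under broadcast leader\\ measurements: the sharp delay limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider first-order agents in 3D space that must reach a closed curve despite unknown, time-varying, $L$-Lipschitz drifts which vanish at the targets. The agents form a ring and run the symmetric displacement-based protocol with gain $\alpha$. Leaders broadcast their own and their two neighbors' displacements over a network whose sampling interval plus delay is at most $\tau_M$. We determine how large $\tau_M$ may be when the farthest agent is $n$ hops from the leaders. For fixed $\alpha,L>0$ and $n\to\infty$, the limit is $\exp(-(\pi/2+o(1))\sqrt n)$. Explicit static gains attain this exponent with any fixed decay rate. No nonlinear, dynamic or adaptive use of the broadcast data improves it. Thus one leader can serve $(8/\pi^2+o(1))\ln^2(1/\tau_M)$ agents. For $L\le\alpha$ and small $L\tau_M$, the range of a leader equals $\sqrt{\alpha/L}+\ln^2(1/(L\tau_M))$ up to absolute constant factors. In the scaling that leads to a heat equation, a delay bound independent of the number of agents therefore requires a diffusion coefficient at least of order $L$.
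\end{abstract}

\section{Introduction}

A large multi-agent system (MAS) with nearest-neighbor interaction is often replaced by a partial differential equation (PDE), so that one design serves any large number of agents. The resulting stability conditions are sufficient, and each concerns one particular controller. When they fail, it is not clear whether a better controller is needed or whether the task is impossible.

This paper studies that question for deployment onto a closed curve. We use the architecture of Wei, Fridman, Selivanov and Johansson \cite{WFSJ}. All agents measure displacements relative to their neighbors, and a leader broadcasts absolute measurements through a network with sampling and delay. In \cite{WFSJ}, the agents are integrators, and any decay rate is obtained if the local coupling is strong enough and the delay is small enough. We ask how many agents one leader can deploy when the coupling and the network are given and the agents' dynamics are uncertain.

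We first recall related work. PDE-based deployment by boundary control was developed in \cite{FK,MK}. The broadcast scheme of \cite{WFSJ,WFJ} builds on the sampled-data control of uncertain parabolic equations in \cite{FB}. The closest work is \cite{TF}, which gives sufficient linear matrix inequalities for globally Lipschitz agents with several leaders. Agents that sense only one neighbor are treated in \cite{SF22}. For semilinear heat equations with a single sensor, the designs of \cite{LP,SF25} restrict the size of the nonlinearity. In contrast, for triangular systems of fixed finite dimension, high gain overcomes any Lipschitz constant \cite{GHO,QL}, also under sufficiently fast sampling \cite{KKr}. Known limitations include a lower bound on the disturbance gain under linear static boundary feedback \cite{KK} and the loss of coherence under local feedback \cite{BJMP}. Impossibility results for all feedback laws, in the spirit pursued here, were obtained for scalar discrete-time systems in \cite{XG}. We know of no such result for deployment.

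Our main contribution is a pair of matching bounds. Let $\alpha$ be the gain of the symmetric local protocol, $L$ the Lipschitz constant of the unknown drifts, $\tau_M$ the bound on sampling interval plus delay, and $n$ the largest distance from an agent to the leaders. Each leader reports its own and its neighbors' displacements. Static agent-dependent gains then achieve the decay rate $\delta$ whenever
\[
40n^3(4\alpha+L+\delta)\,\tau_M\le \ee^{-\frac\pi2\sqrt n}.
\]
Conversely, for $L\le\alpha$, $L\tau_M\le1$ and any $\varepsilon>0$, no causal use of the broadcast data deploys the agents if
\[
n\ge\Big(\frac4{\pi^2}+\varepsilon\Big)\ln^2\frac1{L\tau_M}+C_\varepsilon\sqrt{\frac\alpha L}.
\]
The constants $\pi/2$ and $4/\pi^2$ match. The second bound is uniform in $\alpha$, so it also covers the PDE scaling of \cite{WFSJ}. The design uses poles proportional to $\exp(\frac\pi2\sqrt j)$. This type of spacing is borrowed from rational approximation, where root-exponential rates go back to Newman \cite{Newman} and the spacing is called tapered exponential clustering \cite{TNW}.

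Section \ref{s:prelim} contains two lemmas on polynomials, and Section \ref{s:problem} states the problem. Controllers for strong and for arbitrary coupling are given in Sections \ref{s:strong} and \ref{s:design}. The impossibility theorem is proved in Section \ref{s:limit}, and the bounds are combined in Section \ref{s:law}. Section \ref{s:concl} concludes.

\textbf{Notations.} We write $|\cdot|$ and $\|\cdot\|$ for the Euclidean norms in $\R^3$ and $(\R^3)^N$, and $|I|$ for the Lebesgue measure of $I\subset\R$. The imaginary unit is $\ii$. On a ring or on $\Z$, $(\Delta e)_i=e_{i-1}-2e_i+e_{i+1}$. The letters $c,C$ denote positive constants that may change from line to line, and $x\asymp y$ means $cy\le x\le Cy$.

\section{Preliminaries}\label{s:prelim}

For positive $\lambda_1,\dots,\lambda_m$, let
\begin{equation}\label{e:p}
p(s)=\prod_{j=1}^m(s+\lambda_j)=\sum_{r=0}^m p_rs^{m-r}.
\end{equation}

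\begin{lemma}[Newton's inequalities \cite{HLP}]\label{l:newton}
The ratios $p_r/p_{r-1}$ are nonincreasing. Hence $p_rp_l\le p_jp_{r+l-j}$ whenever $j$ lies between $r$ and $l$.
\end{lemma}

\begin{lemma}[Tapered poles]\label{l:taper}
Let $\lambda_j=\lambda_0\ee^{\frac\pi2\sqrt j}$ with $\lambda_0>0$. Then, for $\omega>0$,
\[
G(\omega):=\frac{p(\omega)}{|p(\ii\omega)|}\le4\max\Big\{1,\frac{\min\{\omega,\lambda_m\}}{\lambda_0}\Big\}.
\]
\end{lemma}

\begin{proof}
Put $y=\ln(\omega/\lambda_0)$ and $\phi(x)=\frac12\ln(1+1/\cosh x)$, so that $\ln G=\sum_{j=1}^m\phi(y-\frac\pi2\sqrt j)$. The function $\phi$ is even and unimodal, $\phi(x)\le\ee^{-|x|}$, and
\[
\int_\R\phi=2\int_0^1\Big(\ln(1+u)-\tfrac12\ln(1+u^2)\Big)\frac{du}u=2\Big(\frac{\pi^2}{12}-\frac{\pi^2}{48}\Big)=\frac{\pi^2}8 .
\]
The sum of a unimodal function over the positive integers is at most its maximum plus its integral. Therefore
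\[
\ln G\le\frac{\ln2}2+\frac8{\pi^2}\int_0^\infty x\,\phi(x-y)\,dx\le\frac{\ln 2}2+\max\{y,0\}+\frac8{\pi^2}\le\ln4+\max\{y,0\}.
\]
Finally, $G$ decreases for $\omega\ge\lambda_m$.
\end{proof}

\section{Problem formulation}\label{s:problem}

Consider $N\ge3$ agents on a ring graph, with positions $z_i\in\R^3$ and targets $\gamma_i=\gamma(2\pi i/N)$ on a closed curve $\gamma$. With $e_i=z_i-\gamma_i$, the agents obey
\[
\dot z_i=f_i(t,e_i)+u_i .
\]
The drifts $f_i$ are unknown. They are measurable in $t$ and satisfy
\begin{equation}\label{e:f}
f_i(t,0)=0,\qquad|f_i(t,x)-f_i(t,x')|\le L|x-x'|,
\end{equation}
where $L>0$ is known. This covers any $L$-Lipschitz drift whose value at the target is compensated by feedforward.

The input is $u_i=\alpha(\Delta e)_i+v_i$ with $\alpha>0$. The first term is the displacement-based protocol, which needs only relative positions. The second term is computed from broadcast data. The error satisfies
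\begin{equation}\label{e:sys}
\dot e=\alpha\Delta e+f(t,e)+v .
\end{equation}
In \cite{WFSJ}, $f=0$ and $\alpha=a(N/2\pi)^2$, so that \eqref{e:sys} approximates a heat equation with diffusion coefficient $a$.

Some agents are leaders. A leader $i$ measures $e_i$, and its relative measurements then give $e_{i-1}$ and $e_{i+1}$. We call these three agents \emph{reported} and collect all reported errors in a vector $y$. Let $n\ge1$ be the largest graph distance from an agent to its nearest leader. For one leader, $n=\lfloor N/2\rfloor$.

The vector $y$ is sampled at times $0=s_0<s_1<\dots$, and $y(s_k)$ reaches all agents at time $t_k\ge s_k$. Such a \emph{schedule} is admissible if $t_k$ increases to infinity and
\[
t_{k+1}-s_k\le\tau_M .
\]
We put $\tau(t)=t-s_k\le\tau_M$ for $t\in[t_k,t_{k+1})$.

A \emph{broadcast controller} is any rule that, for each schedule, gives $v(t)\in(\R^3)^N$ as a Borel function of $t$ and of the packets $y(s_k)$ with $t_k\le t$, and is locally integrable in $t$. It may be nonlinear, use unlimited memory, know the schedule and treat each agent differently. The closed loop has a unique solution by the method of steps. The controller \emph{deploys} the agents if $e(t)\to0$ for all initial states, all drifts \eqref{e:f} and all admissible schedules. It has \emph{decay rate} $\delta$ if
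\[
\|e(t)\|\le C\ee^{-\delta t}\|e(0)\|
\]
with $C$ independent of the initial state, the drifts and the schedule. Our static controllers use $v=0$ before the first packet arrives.

\begin{remark}
The leader in \cite{WFSJ} sends only its own error. If agent $0$ is the only leader, the mode $\sin(2\pi i/N)$ is then invisible. The drift $f_i=Le_i$ rules out deployment as soon as $L\ge4\alpha\sin^2(\pi/N)$, even without delay. This is why we include the neighbors' errors, which requires no additional sensor.
\end{remark}

\section{Deployment under strong coupling}\label{s:strong}

We start with the controller of \cite{FB,WFSJ,TF}. The following statement is a finite-$N$ counterpart of their PDE results. We include it because its scaling is needed in Section \ref{s:law}. Let $(\Pi e)_i$ be the error of a leader nearest to agent $i$.

\begin{theorem}\label{t:strong}
Let $\delta>0$ and $K=4(L+\delta)$. If $K\tau_M\le1/256$ and $Kn^2/\alpha\le1/256$, then the controller $v(t)=-K\Pi e(t-\tau(t))$ has decay rate $\delta$.
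\end{theorem}

\begin{proof}
Put $\calA=K-\alpha\Delta$. The path from an agent to its leader has at most $n$ edges, and each edge lies on at most $n$ such paths. Hence $\|e-\Pi e\|\le n\alpha^{-1/2}\|\calA^{1/2}e\|$. Write the closed loop as $\dot e=-\calA e+F$. For $t\ge t_0$,
\[
F=f+K\big(e(t)-e(t-\tau(t))\big)+K(I-\Pi)e(t-\tau(t)).
\]
By the spectral theorem, $\|\ee^{-t\calA}\|\le\ee^{-Kt}$, $\|\calA^{1/2}\ee^{-t\calA}\|\le t^{-1/2}\ee^{-Kt/2}$ and $\|(I-\ee^{-t\calA})\calA^{-1/2}\|\le\sqrt t$. Let $[w]=\sup_{t\le T}\ee^{\delta t}\|w(t)\|$. Up to terms $C\|e(0)\|$ independent of $T$, variation of constants gives $[e]\le\frac4{3K}[F]$ and $[\calA^{1/2}e]\le4K^{-1/2}[F]$, and then
\[
[F]\le\Big(\frac13+\ee^{\delta\tau_M}\big(4\sqrt{K\tau_M}+K\tau_M+4n\sqrt{K/\alpha}\big)\Big)[F].
\]
The factor is less than $0.9$. Thus $[F]$ and $[e]$ are at most $C\|e(0)\|$ for all $T$.
\end{proof}

\section{Network-based deployment under arbitrary coupling}\label{s:design}

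We split the ring into chains. Let $i_1<i_2$ be consecutive leaders, with $i_2=i_1+N$ for a single leader, and let $m=\lfloor(i_2-i_1)/2\rfloor\le n$. If $i_2-i_1$ is even, the agents $i_1,\dots,i_2-1$ form the chains $(i_1,\dots,i_1+m-1)$ and $(i_2-1,\dots,i_2-m)$. If it is odd, they form the chain $(i_1)$ and, when $m\ge1$, the chains $(i_1+1,\dots,i_1+m)$ and $(i_2-1,\dots,i_2-m)$. The first agent of each chain is reported. An edge between different chains joins either two first agents or the last agents of two chains of equal length.

Given $\delta>0$, set
\[
M=4\alpha+L+\delta,\qquad\lambda_0=8n^2M,\qquad\lambda_j=\lambda_0\ee^{\frac\pi2\sqrt j}.
\]
For a chain of length $m$ with errors $x_1,\dots,x_m$, define $p_j$ by \eqref{e:p}. Its $j$th agent applies
\begin{equation}\label{e:ctrl}
v_j(t)=-\alpha^{1-j}p_j\,x_1(t-\tau(t)).
\end{equation}

\begin{theorem}\label{t:design}
Let $\alpha,L,\delta>0$. If
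\begin{equation}\label{e:suff}
40n^3M\tau_M\le\ee^{-\frac\pi2\sqrt n},
\end{equation}
then the controller \eqref{e:ctrl} has decay rate $\delta$.
\end{theorem}

\begin{proof}
In each chain, put $X_j=\ee^{\delta t}\alpha^{j-1}x_j$ and $\xi_j=X_j/p_{j-1}$. Thus $\xi_j$ is $\ee^{\delta t}x_j$ divided by the weight $\alpha^{1-j}p_{j-1}$. The weights increase along a chain, since $p_j/p_{j-1}\ge p_m/p_{m-1}\ge\lambda_0/m\ge\alpha$. They agree at the two ends of each edge between chains. With $X_{m+1}=0$,
\begin{equation}\label{e:chain}
\dot X_j=X_{j+1}-p_j(X_1+d_0)+d_j,\qquad j=1,\dots,m.
\end{equation}
Here $d_0=\ee^{\delta t}(x_1(t-\tau(t))-x_1(t))$ for $t\ge t_0$, and $d_0=-X_1$ before. The input $d_j$ collects the drift, the term $(\delta-2\alpha)X_j$ and the remaining couplings.

Let $\|\cdot\|_T$ be the norm of $\mathcal L_2(0,T)$. Let $\Xi$ be the maximum of $\|\xi_j\|_T$ over all agents, and $D$ the maximum of $\|d_0\|_T$ over all chains. By the properties of the weights,
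\begin{equation}\label{e:dl}
\|d_l\|_T\le Mp_{l-1}\Xi,\qquad l=1,\dots,m.
\end{equation}

For zero initial data, the Laplace transform of \eqref{e:chain} gives
\[
p(s)(X_1+d_0)=\sum_{l=0}^ms^{m-l}d_l,\qquad X_j=\sum_{r=0}^{j-1}s^{j-1-r}\big(p_r(X_1+d_0)-d_r\big).
\]
So the transfer function from $d_l$ to $X_j$ is
\[
H_{jl}=\frac1{p(s)}\sum_{r<j}p_rs^{m-1-(r+l-j)}\quad(l\ge j),\qquad
H_{jl}=-\frac1{p(s)}\sum_{r\ge j}p_rs^{m-1-(r+l-j)}\quad(l<j).
\]
We estimate it at $s=\ii\omega$, $\omega>0$.

Let $l\ge1$. In both sums $j-1$ lies between $r$ and $l-1$, and $0\le r+l-j\le m-1$. Lemmas \ref{l:newton} and \ref{l:taper} give
\begin{equation}\label{e:H1}
\frac{p_{l-1}}{p_{j-1}}|H_{jl}|\le\frac{p(\omega)-p(0)}{\omega|p(\ii\omega)|}\le G(\omega)\min\Big\{\frac1\omega,\frac m{\lambda_0}\Big\}\le\frac{4m}{\lambda_0}.
\end{equation}

Let $l=0$, and note that $|p(\ii\omega)|\ge\omega^m$. If $\omega\ge p_j/p_{j-1}$, we use $|H_{j0}|\le\sum_{r\ge j}p_r\omega^{j-1-r}$. Otherwise we pass to the complementary sum and use $|H_{j0}|\le\omega^{j-1}+\sum_{r<j}p_r\omega^{j-1-r}$. In either case each term is at most $p_{j-1}$ by Lemma \ref{l:newton}. Hence
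\begin{equation}\label{e:H2}
|H_{j0}|\le2mp_{j-1}.
\end{equation}
For $\dot X_1$ we have
\begin{equation}\label{e:H3}
p_{l-1}|sH_{1l}|\le G(\omega)\le\frac{4\lambda_n}{\lambda_0}\quad(l\ge1),\qquad
|sH_{10}|=\Big|s\Big(1-\prod_{j=1}^m\frac s{s+\lambda_j}\Big)\Big|\le m\lambda_n .
\end{equation}

The following inequalities hold up to terms $C\|e(0)\|$ independent of $T$. By \eqref{e:dl}--\eqref{e:H3},
\[
\Xi\le\tfrac12\Xi+2nD,\qquad\|\dot X_1\|_T\le\frac{\lambda_n}{2n}\Xi+n\lambda_nD .
\]
For $t\ge t_0$, $|d_0(t)|\le\ee^{\delta\tau_M}\int_{\max\{0,t-\tau_M\}}^t|\dot X_1-\delta X_1|$. Young's inequality and $\Xi\le4nD$ yield
\[
D\le\tau_M\ee^{\delta\tau_M}\big((n+2)\lambda_n+4n\delta\big)D\le\tfrac72n\lambda_n\tau_M\ee^{\delta\tau_M}D\le\tfrac34D,
\]
because \eqref{e:suff} means $5n\lambda_n\tau_M\le1$. Thus all inputs of the Hurwitz system \eqref{e:chain} have $\mathcal L_2(0,\infty)$ norm at most $C\|e(0)\|$. Its state is then bounded by $C\|e(0)\|$, which is the claim.
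\end{proof}

\begin{remark}
With equal poles, a common choice in high-gain designs, $\max G=2^{m/2}$, and the same argument requires a delay that is exponentially small in $n$. The gains \eqref{e:ctrl} are still very large, and we claim no bound on the overshoot that is uniform in $n$.
\end{remark}

\section{The limit of network-based deployment}\label{s:limit}

We now show that the exponent in \eqref{e:suff} cannot be improved.

\begin{theorem}\label{t:limit}
For each $\varepsilon>0$ there is $C_\varepsilon$ with the following property. Let $0<L\le\alpha$, $0<L\tau_M\le1$ and
\begin{equation}\label{e:nec}
n\ge\Big(\frac4{\pi^2}+\varepsilon\Big)\ln^2\frac1{L\tau_M}+C_\varepsilon\sqrt{\frac\alpha L}.
\end{equation}
Take the periodic schedule $s_k=k\tau_M/2$, $t_k=s_{k+1}$. Then for every broadcast controller and every $\eta>0$ there are drifts $f_i(t,x)=M_i(t)x$, with measurable $3\times3$ matrices of operator norm at most $L$, and an initial state with $\|e(0)\|\le\eta$, such that
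\[
\limsup_{t\to\infty}\ee^{-Lt/2}\|e(t)\|>0 .
\]
\end{theorem}

The proof occupies the rest of this section. We construct waves that almost solve the unforced equation and grow before any packet reveals them. A random sum of these waves needs only a small additive forcing, and it keeps the errors much larger than this forcing on a large set of times. We then replace the forcing by admissible drifts without changing any packet.

The class of broadcast controllers is invariant under rescaling of time, rescaling of $e$, and the substitution $e\mapsto\ee^{-Lt/2}e$. We reserve half of $L$ for this substitution and rename the other half $L$. So we may assume $\alpha=1$ and $L\le1$. It suffices to find a solution that does not tend to zero and whose initial state is bounded independently of the controller. In this section $\tau=\tau_M/2$ denotes the constant sampling period.

\subsection{Space and time scales}

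Fix $\vartheta_0\in(0,\pi/2)$ and $b$ with $\vartheta_0^{-2}<b<4/\pi^2+\varepsilon$. From now on, $c$, $C$ and all implied constants depend only on $\varepsilon$. For $\mu>0$ and $\re\zeta>0$, and with parameters $B\ge1$ and $R\in\R$ chosen below, define
\begin{gather*}
\Phi(\zeta)=\frac b3\zeta^3-2B\sqrt\zeta+R\zeta,\qquad\nu(\zeta)=\ee^\zeta-2+\ee^{-\zeta}=4\sinh^2\frac\zeta2,\\
\hat\mu=\min\{\mu,1\},\qquad\Lambda(\mu)=\mu+B\hat\mu^2\mu^{-3/2},\qquad\vartheta(\mu)=\vartheta_0\tanh\frac\mu2 .
\end{gather*}
Then $\Phi''(\mu)=2b\mu+\frac B2\mu^{-3/2}\asymp\Lambda(\mu)/\hat\mu^2$ and $\nu(\mu)\asymp\hat\mu^2\ee^\mu$.

Let $\zeta=\mu+\ii\vartheta$ with $|\vartheta|\le\vartheta(\mu)$. Direct differentiation gives
\begin{equation}\label{e:Phi3}
|\Phi''(\zeta)|\le C\Phi''(\mu),\qquad|\Phi'''(\zeta)|\le C\Phi''(\mu)/\mu .
\end{equation}
By convexity, $\tan(|\vartheta|/2)\le\tanh(\mu/2)\tan(\vartheta_0/2)$, which means $|\arg\nu(\zeta)|\le\vartheta_0$. Also $|\nu(\zeta)|=\nu(\mu)+4\sin^2(\vartheta/2)$. Hence
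\begin{equation}\label{e:sector}
\nu(\mu)\cos\vartheta_0\le\re\nu(\zeta)\le|\nu(\zeta)|\le2\nu(\mu).
\end{equation}
Since $|\vartheta|\le\mu$ and $\re\sqrt\zeta=\sqrt{(|\zeta|+\mu)/2}$,
\begin{equation}\label{e:gauss}
\re\Phi(\zeta)-\Phi(\mu)\le-(b\mu+cB\mu^{-3/2})\vartheta^2\le-c\,\Phi''(\mu)\vartheta^2 .
\end{equation}
We have $\vartheta(\mu)\asymp\hat\mu$, $b\mu\vartheta(\mu)^2\ge b\vartheta_0^2\mu-C$ and $b\vartheta_0^2>1$. So there is $\kappa\in(0,1/18]$, depending only on $\varepsilon$, such that
\begin{equation}\label{e:edge}
\re\Phi(\mu\pm\ii\vartheta(\mu))-\Phi(\mu)\le C-\mu-7\kappa\Lambda(\mu).
\end{equation}
This is where the constant $4/\pi^2$ enters. Fix an integer $q\ge1/(4\kappa)$.

Let $A$ be a large number, depending only on $\varepsilon$. The constants $c,C$ do not depend on $A$. By $o(1)$ we mean a quantity that tends to zero as $A\to\infty$, uniformly in $L$, $N$, $\tau$, the indices and the controller. Set
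\[
\mu_0=\sqrt L\,\ee^{-7\kappa A/2},\qquad B=A/\sqrt{\mu_0},\qquad R=A/\mu_0-b\mu_0^2,\qquad l_0=\lceil1/\mu_0\rceil .
\]
The function $\Phi'(\mu)=b\mu^2-B\mu^{-1/2}+R$ increases from $-\infty$ to $\infty$ and vanishes at $\mu_0$. For real $x\ge-l_0-2$, define $\mu_x$ by $\Phi'(\mu_x)=x$, and put
\[
\nu_x=\nu(\mu_x),\quad\Lambda_x=\Lambda(\mu_x),\quad\theta_x=\ee^{-\kappa\Lambda_x},\quad
\rho_x=\ee^{\Phi(\mu_x)-x\mu_x}=\exp\Big(-\frac{2b}3\mu_x^3-B\sqrt{\mu_x}\Big).
\]
We call $x$ \emph{slow} if $\mu_x\le1$ and \emph{fast} otherwise. These quantities have the following properties.
\begin{enumerate}
\item[(S1)] $(\ln\rho_x)'=-\mu_x$, $\mu_x'=1/\Phi''(\mu_x)\asymp\hat\mu_x^2/\Lambda_x$ and $|\Lambda_x'|\le C\hat\mu_x$. In particular, $\ln\rho_x$ is concave, and $\hat\mu_x$, $\ee^{\mu_x}$, $\nu_x$, $\theta_x$ change by bounded factors when $x$ changes by one.
\item[(S2)] For $|x|\le l_0+2$ we have $\mu_0/2\le\mu_x\le2\mu_0$, $\Lambda_x=A+O(1)$ and $\rho_x\asymp\ee^{-A}$.
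\item[(S3)] $\Lambda_x\ge A$ for $x\ge0$, and $\hat\mu_x\le\mu_0\Lambda_x^5$ for all $x$. In particular, $\Lambda_x^C\theta_x=o(1)$, and $1/L\le\mu_0^{-2}\le\Lambda_x^{10}$ for fast $x$.
\item[(S4)] The function $\rho_x\theta_x^6$ is decreasing.
\end{enumerate}
Property (S1) follows by differentiation. For (S2), note that $\Phi'(2\mu_0)$ and $-\Phi'(\mu_0/2)$ exceed $A/(4\mu_0)$, and use (S1). For (S3), note that $\Lambda_x=\mu_x+A\sqrt{\mu_x/\mu_0}$ for slow $x$, while $\Lambda_x\ge B^{2/5}\ge\mu_0^{-1/5}\ge A$ for fast $x$. For (S4), $\Lambda_x'\ge0$ for slow $x$ and $\Lambda_x'\ge-3$ for fast $x$.

For integers $l\ge0$, choose $h_l$, and also $T$, in the set $\{2^j\tau:j\in\Z\}$ so that
\[
h_l\le\frac1{A\nu_l}<2h_l,\qquad A^3\mu_0^{-2}\le T<2A^3\mu_0^{-2}.
\]
Put $T_l=T$ for $l<n-1$ and $T_l=\min\{T,\tau\}$ for $l\ge n-1$. We choose $C_\varepsilon$ after $A$, so large that
\begin{equation}\label{e:times}
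n>l_0+2,\qquad\mu_{n-2}>1,\qquad\nu_lT_{l'}\ge\Lambda_l^2\quad\text{for }l\ge-l_0,\ |l'-l|\le1 .
\end{equation}
To see that this is possible, first note that $\nu_lT\ge A^3(\mu_l/\mu_0)^2\ge\Lambda_l^2$. Indeed, $\Lambda_l\le2A\sqrt{\mu_l/\mu_0}$ for slow $l$, and $\Lambda_l\le2B\mu_l$ for fast $l$. Next, $b\mu_l^2\ge l-R$, and $R$, $l_0$, $B^2$ are at most $L^{-1/2}$ times a constant depending on $A$. By \eqref{e:nec}, for $l\ge n-2$ we thus have $(1-c)\mu_l\ge\ln(1/(L\tau))$, and $\mu_l$ is as large as we wish when $C_\varepsilon$ is large. Consequently $\nu_l\tau\ge c\,\ee^{c\mu_l}/L\ge4B^2\mu_l^2\ge\Lambda_l^2$. This is the only use of \eqref{e:nec}.

\subsection{Hidden waves}

Let $\zeta_x=\mu_x+\ii\vartheta(\mu_x)$. Fix a smooth $\chi:\R\to[0,1]$ that vanishes on $(-\infty,-1]$ and equals one on $[-1/2,\infty)$. For $h>0$, $j\in\{0,\dots,q-1\}$ and $t\le0$, let $X(\zeta)=1-\ee^{-h\nu(\zeta)/q}$ and
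\[
\Theta(x,y,t)=\int_{\overline{\zeta_x}}^{\zeta_x}X(\zeta)^{j+2}\,\ee^{\Phi(\zeta)-y\zeta+t\nu(\zeta)}\frac{d\zeta}{\ii\zeta},\qquad
g^{h,j}_l(t)=\chi(\mu_0l)\,\chi(t/T_l)\,\Theta(l,l,t).
\]
The integral is taken along the vertical segment and is real. We set $g^{h,j}_l=0$ for $l<-l_0$.

\begin{lemma}\label{l:res}
Let $\beta_l(t)=\min\{1,h\nu_l\}^2\ee^{c\nu_lt}$. For $l\ge-l_0$ and $t\le0$, the function $g=g^{h,j}$ satisfies
\[
|g_l|\le C\rho_l\beta_l,\qquad|\dot g_l-(\Delta g)_l|\le L\Lambda_l^C\rho_l\theta_l^7\beta_l .
\]
\end{lemma}

\begin{proof}
We omit the argument $t$ and decrease the constant $c$ in $\beta_l$ when necessary. The first bound follows from \eqref{e:sector} and \eqref{e:gauss}. By (S3), for the second it suffices to prove the bound $C\hat\mu_l^2\rho_l\theta_l^7\beta_l$.

First consider $\psi_l=\Theta(l,l)$ without the cutoffs. Since $\partial_t\Theta$ equals the second difference of $\Theta$ in $y$,
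\begin{equation}\label{e:resid}
\dot\psi_l-(\Delta\psi)_l=\int_0^1\big[\Theta_x(l-u,l-1)-\Theta_x(l+u,l+1)\big]du,
\end{equation}
where
\[
\Theta_x(x,y)=2\im\Big[X(\zeta_x)^{j+2}\,\ee^{\Phi(\zeta_x)-y\zeta_x+t\nu(\zeta_x)}\,\zeta_x'/\zeta_x\Big].
\]
For $x,y\in[l-1,l+1]$, (S1) gives $\ee^{\Phi(\mu_x)-y\mu_x}\le C\ee^{\mu_l}\rho_l$ and $|\zeta_x'/\zeta_x|\le C\hat\mu_l$. By \eqref{e:edge},
\begin{equation}\label{e:Thx}
|\Theta_x(x,y)|\le C\hat\mu_l\rho_l\theta_l^7\beta_l .
\end{equation}
This suffices for fast $l$.

For slow $l$, write $\mu=\mu_l$. By \eqref{e:Phi3}, \eqref{e:sector} and (S1),
\begin{gather*}
|\zeta_x|+|(\Phi'(\zeta_x)-y)\zeta_x'|\le C\mu,\qquad|(\zeta_x'/\zeta_x)'|\le C\mu^2,\\
|\partial_x\nu(\zeta_x)|\le C\mu\nu_l,\qquad|\partial_xX(\zeta_x)|\le C\mu\min\{1,h\nu_l\}.
\end{gather*}
So differentiating $\Theta_x$ in $x$ or $y$ multiplies the bound \eqref{e:Thx} by $C\mu(1+\nu_l|t|)$. The mean value theorem in \eqref{e:resid} supplies the missing factor $\mu$.

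The cutoff in space produces terms only for $-l_0\le l\le0$. There $|\psi_{l\pm1}-\psi_l|\le C\mu_0\rho_l\beta_l$, by \eqref{e:Thx} and the bound $|\Theta_y|\le C\mu_0\rho_l\beta_l$. These terms are therefore at most $C\mu_0^2\rho_l\beta_l$. Since $\mu_0^2=L\ee^{-7\kappa A}\asymp L\theta_l^7$ by (S2), they satisfy the bound of the lemma directly.

The cutoff in time produces $\chi'(t/T_l)\psi_l/T_l$ and a mismatch across the edge between the fast indices $n-2$ and $n-1$. By \eqref{e:times}, both are at most $C\nu_l\rho_l\beta_l$ and vanish unless $\nu_l|t|\ge\Lambda_l^2/2$. Halving $c$ in $\beta_l$ gains a factor $\ee^{-c\Lambda_l^2}$, and $\nu_l\ee^{-c\Lambda_l^2}\le C\hat\mu_l^2\theta_l^7$.
\end{proof}

\begin{lemma}\label{l:det}
Let $l\ge0$, $h=h_l$, $t'\in[0,h]$ and $q'\in\{1,q\}$. Then
\[
\Big|\det\big[g_l^{h,j}(-t'-kh/q)\big]_{0\le j,k<q'}\Big|\ge\Lambda_l^{-C}\rho_l^{q'} .
\]
\end{lemma}

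\begin{proof}
By \eqref{e:times}, both cutoffs equal one at these points. Write $\mu=\mu_l$, $\varsigma=\Phi''(\mu)^{-1/2}\asymp\hat\mu\Lambda_l^{-1/2}$ and $\zeta=\mu+\ii\varsigma u$. The range of $u$ contains $[-c\sqrt A,c\sqrt A]$. We have $X(\mu)\asymp1/A$ and $X'(\mu)\asymp1/(A\hat\mu)$. On the segment, $|X'(\zeta)|\le CX'(\mu)$ and $|X''(\zeta)|\le CX'(\mu)/\hat\mu$. Hence
\[
Y:=\frac{X(\zeta)-X(\mu)}{\varsigma X'(\mu)}=\ii u+O(u^2/\sqrt A),\qquad|Y|\le C|u|.
\]
The $(j,k)$ entry is the integral of $X^j(1-X)^k$ against a complex measure independent of $j$ and $k$. Triangular row and column operations with diagonal entries $\pm1$ replace this polynomial by $(X-X(\mu))^{j+k}$. So the modulus of the determinant is
\[
\Big(\frac{\rho_l\varsigma X(\mu)^2}\mu\Big)^{q'}\big(\varsigma X'(\mu)\big)^{q'(q'-1)}\Big|\det\Big[\int Y^{j+k}\,W(u)\,du\Big]\Big|,
\]
where
\[
W(u)=\frac{X(\zeta)^2}{X(\mu)^2}\,\frac\mu\zeta\,\ee^{-t'\nu(\zeta)}\,\frac{\ee^{\Phi(\zeta)-l\zeta}}{\rho_l}.
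\]
The product of the first two factors is at least $\Lambda_l^{-C}\rho_l^{q'}$. Since $\Phi'(\mu)=l$, \eqref{e:Phi3} gives $W(u)=\ee^{-u^2/2}+o(1)$ on bounded sets, and \eqref{e:gauss} gives $|W(u)|\le C\ee^{-cu^2}$. The last matrix is therefore $[\ii^{j+k}\int_\R u^{j+k}\ee^{-u^2/2}du]+o(1)$. The limit is a Gram matrix of monomials multiplied on both sides by an invertible diagonal matrix, so it is invertible.
\end{proof}

\subsection{A trajectory with additive forcing}

Let agent $0$ be at distance $n$ from the leaders, and let $|i|$ be the distance from agent $i$ to agent $0$. For an agent $i$, the symbols $\rho_i,\mu_i,h_i,\dots$ and the words slow and fast refer to the index $|i|$.

We label the ring by $l=-l_0,\dots,l_1$, where $l_1=N-l_0-1$, in either of the two orientations, with agent $0$ at $l=0$. Since $N\ge2n$, we have $l_1\ge N/2\ge n$. A label of agent $i$ is either at least $|i|$ or equal to $-|i|\ge-l_0$. In one of the orientations it equals $|i|$. Reported agents have $|i|\ge n-1$, so they are fast and their labels are at least $n-1$.

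A \emph{wave} $Q$ consists of an orientation, a value $h\in\{h_l:0\le l\le N/2\}$, an index $j<q$ and a final time $t_Q\in\{h,2h,\dots\}$. For $t\le t_Q$, let $g_Q(t)\in\R^N$ be $g^{h,j}(t-t_Q)$ placed on the ring by this labeling. Given amplitudes $\sigma_Q\in[-1,1]^3$, let $E$ solve
\begin{equation}\label{e:E}
\dot E=\Delta E+v+d,\qquad d(t)=\sum_{t_Q>t}\sigma_Q(\dot g_Q-\Delta g_Q)(t),\qquad E(0)=\sum_Q\sigma_Qg_Q(0),
\end{equation}
where $v$ is the response of the given controller to the samples of $E$. The sums are finite because $g_Q(t)=0$ for $t\le t_Q-T$.

We claim that
\begin{equation}\label{e:d}
|d_i(t)|\le L\rho_i\theta_i^6 .
\end{equation}
The values of $h$ are dyadic multiples of $\tau$ and satisfy $h\nu_l\le\nu_l/\nu_0\le C\Lambda_l^{10}\ee^{\Lambda_l}$. Thus
\[
\sum_{t_Q>t}\beta_l(t-t_Q)\le C\sum_h\min\{1,h\nu_l\}^2\Big(1+\frac1{h\nu_l}\Big)\le C\Lambda_l .
\]
By Lemma \ref{l:res}, the total residual at label $l$ is $o(1)L\rho_l\theta_l^6$. By (S2) and (S4), this is $o(1)L\rho_i\theta_i^6$ for the agent carrying that label. Closing the ring changes the residual only at the labels $-l_0$ and $l_1$, in total by at most $C\Lambda_{l_1}\rho_{l_1}\le CB\ee^{-B}$. These agents have $|i|\le l_0+1$, so $L\rho_i\theta_i^6\ge c\mu_0^2\ee^{-A}\ge cB^{-4}\ee^{-B/2}$. This proves \eqref{e:d}.

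The waves are hidden in the following sense:
\begin{equation}\label{e:shift}
\text{adding $\sigma$ to $\sigma_Q$ adds exactly $\sigma g_Q$ to $E$ on $[0,t_Q]$.}
\end{equation}
Indeed, a packet delivered by time $t_Q$ was sampled no later than $t_Q-\tau$, and until then $g_Q$ vanishes at all reported agents. So $v$ does not change on $[0,t_Q]$.

Define the bad and good times of agent $i$ by
\[
\mathcal B_i=\{t\ge0:|E_i(t)|<\rho_i\theta_i^4\},\qquad\mathcal G_i=[0,\infty)\setminus\mathcal B_i .
\]
The \emph{windows} of agent $i$ are the intervals $((k-1)h_i,kh_i]$, $k\ge1$. They subdivide each period $J_m=((m-1)T,mT]$, $m\ge1$. For slow agents put
\[
V_i=\ee^{7\kappa A}\mu_i^2\in[L,L\Lambda_i^{10}],\qquad Z(t)=\sum_{i\text{ slow}}V_i^2\,\mathbf 1_{\mathcal B_i}(t).
\]

\begin{lemma}\label{l:good}
The amplitudes can be chosen so that, for every $m\ge1$,
\begin{enumerate}
\item[(a)] $|\mathcal G_i\cap I|\ge h_i/(2q)$ for each fast agent $i$ and each of its windows $I\subset J_m$;
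\item[(b)] $\int_{J_m}Z\,dt\le\sqrt L/A$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take the amplitudes independent and uniform on $[-1,1]^3$. Let $\Sigma_m$ be the finite family of amplitudes with $t_Q\in J_m$. Let $\mathcal F_m$ be the event that (a) or (b) fails in $J_m$. It depends only on $\Sigma_1,\dots,\Sigma_{m+1}$. Fix arbitrary values of $\Sigma_1,\dots,\Sigma_{m-1}$, and take probabilities over the remaining amplitudes.

Consider an agent $i$ and one of its windows $I\subset J_m$, with right end $t_I$. Take the $q'$ waves with $t_Q=t_I$, $h=h_i$, $j<q'$ and the orientation in which $i$ has label $|i|$. Condition on all other amplitudes. By \eqref{e:shift}, each coordinate of $(E_i(t_I-t'-kh_i/q))_{k<q'}$ is an affine function of the same coordinate of these $q'$ amplitudes. Its matrix is the one in Lemma \ref{l:det}, transposed. Changing variables in each of the three coordinates gives
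\begin{equation}\label{e:anti}
\mathbb P\big(t_I-t'-kh_i/q\in\mathcal B_i\text{ for all }k<q'\big)\le\Lambda_i^C\theta_i^{12q'}
\end{equation}
whenever these times lie in $I$.

If $|\mathcal G_i\cap I|<h_i/(2q)$, then the event in \eqref{e:anti} with $q'=q$ occurs for at least half of the values $t'\in[0,h_i/q)$. By Markov's inequality, this has probability at most $\Lambda_i^C\ee^{-3\Lambda_i}$. By (S3), a fast agent has $T/h_i\le\Lambda_i^C\ee^{\Lambda_i}$ windows in $J_m$, and $1\le|i|\le R+b\mu_i^2\le\Lambda_i^C$. So (a) fails with probability at most $\sum_{i\text{ fast}}\Lambda_i^C\ee^{-2\Lambda_i}|i|^{-2}=o(1)$.

There are at most $CA/\mu_0$ slow agents. By \eqref{e:anti} with $q'=1$,
\[
L^{-1/2}\,\mathbb E\int_{J_m}Z\,dt\le A^CL^{3/2}\mu_0^{-3}\ee^{-12\kappa A}=A^C\ee^{-3\kappa A/2}.
\]
So (b) also fails with probability $o(1)$. Hence $\mathbb P(\mathcal F_m\mid\Sigma_1,\dots,\Sigma_{m-1})\le1/10$ for all values of the conditioning variables.

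We now choose the values successively so that $\mathbb P(\mathcal F_m\mid\Sigma_1,\dots,\Sigma_m)\le1/2$ for each $m$. By Markov's inequality, this requirement excludes a set of values of $\Sigma_m$ of probability at most $1/5$, whatever the earlier choices. For $m\ge2$, the previous requirement says that the values of $\Sigma_m$ that cause $\mathcal F_{m-1}$ have probability at most $1/2$. We pick $\Sigma_m$ outside both sets. Then no $\mathcal F_m$ occurs.
\end{proof}

\subsection{From the forcing to admissible drifts}

Fix amplitudes as in Lemma \ref{l:good}, and put $w_i=\rho_i\theta_i^5\ee^{-\mu_i}$.

\begin{lemma}\label{l:corr}
There are a measurable function $\varphi$ and a solution of
\begin{equation}\label{e:r}
\dot r=\Delta r-d+\varphi,\qquad r(0)=0,
\end{equation}
such that $|r_i|\le w_i$ and $|\varphi_i|\le\frac12L\rho_i\theta_i^4\,\mathbf 1_{\mathcal G_i}$ for all agents. Moreover, for each fast agent, $r_i$ vanishes at the ends of all its windows.
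\end{lemma}

\begin{proof}
We define an affine map $r\mapsto r^+$ on bounded continuous functions with the norm $\|r\|_w=\sup_{i,t}|r_i(t)|/w_i$. Let $\|r\|_{\rm fast}$ be the same supremum over the fast agents only.

\emph{Fast agents.} On a window $I=(t',t'+h_i]$, let
\[
F(t)=\int_{t'}^t(\Delta r-d)_i\,ds,\qquad r_i^+(t)=F(t)-\frac{|\mathcal G_i\cap(t',t]|}{|\mathcal G_i\cap I|}F(t'+h_i).
\]
Then $r_i^+$ vanishes at both ends of $I$. By (S1) and \eqref{e:d}, $|(\Delta r)_i|\le C\ee^{\mu_i}w_i\|r\|_w$ and $|d_i|\le\ee^{\mu_i}w_i$. Since $h_i\ee^{\mu_i}\le C/A$,
\begin{equation}\label{e:fast}
|r_i^+|\le o(1)\,w_i(\|r\|_w+1).
\end{equation}

\emph{Slow agents.} They form an arc $S$ around agent $0$. On $S$, let $r^+$ solve
\[
\dot r_i^+=(\Delta r^+)_i-V_ir_i^++V_i\mathbf 1_{\mathcal B_i}r_i-d_i,\qquad r^+(0)=0,
\]
where the boundary values at the two adjacent fast agents are taken from $r$.

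Put $\tilde w_i=\rho_i^{1+5\kappa}$. On $S$ and at these two agents, $\ln\rho_i=-\Lambda_i+O(1)$, so $\tilde w_i\asymp w_i$. The function $\ln\rho_x$ is concave and decreasing with slope $-\mu_x$. For $0<k\le3$ and $i\in S$ this gives
\[
(\Delta\rho^k)_i\le(2\cosh(k\mu_i)-2)\rho_i^k\le C\mu_i^2\rho_i^k\le\tfrac12V_i\rho_i^k .
\]
In particular, $(\Delta-V)\tilde w\le-\frac12V\tilde w$ and $(\Delta-V)\tilde w^2\le0$. By the comparison principle, the boundary values contribute at most $C\tilde w_i\|r\|_{\rm fast}$ to $|r_i^+|$. Since $|d_i|\le o(1)V_i\tilde w_i$, the forcing $d$ contributes $o(1)\tilde w_i$.

For the remaining term, let $P_t(i,j)\ge0$ be the kernel of $\ee^{t(\Delta-V)}$ on $S$ with zero boundary values. Then $\sum_jP_t(i,j)\tilde w_j^2\le\tilde w_i^2$. Comparison with the heat kernel on $\Z$ gives $P_t(i,j)\le C\ee^{-Lt}t^{-1/2}$. Applying the Cauchy--Schwarz inequality in $j$ and then in $s$, we obtain
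\begin{align*}
\int_0^t\sum_jP_{t-s}(i,j)\tilde w_jV_j\mathbf 1_{\mathcal B_j}(s)\,ds
&\le C\tilde w_i\int_0^t\ee^{-L(t-s)/2}(t-s)^{-1/4}Z(s)^{1/2}ds\\
&\le C\tilde w_iL^{-1/4}\Big(\int_0^t\ee^{-L(t-s)/2}Z(s)\,ds\Big)^{1/2}\le\frac{C\tilde w_i}{\sqrt A}.
\end{align*}
The last step uses Lemma \ref{l:good}(b) and $LT\ge1$. Altogether, on $S$,
\begin{equation}\label{e:slow}
|r_i^+|\le w_i\big(C\|r\|_{\rm fast}+o(1)(\|r\|_w+1)\big).
\end{equation}

\emph{Fixed point.} Write $r^+=\calT r+r^0$ with $\calT$ linear. By \eqref{e:fast} and \eqref{e:slow}, $\|r^0\|_w=o(1)$, $\|\calT\|\le C$ and $\|\calT^2\|=o(1)$. So there is a fixed point with $\|r\|_w\le1$. It solves \eqref{e:r} with
\[
\varphi_i=-V_ir_i\mathbf 1_{\mathcal G_i}\quad(i\text{ slow}),\qquad
\varphi_i=-\frac{F(t'+h_i)}{|\mathcal G_i\cap I|}\mathbf 1_{\mathcal G_i}\ \text{ on }I\quad(i\text{ fast}).
\]
For slow agents, $|\varphi_i|\le L\Lambda_i^{10}\rho_i\theta_i^5$. For fast agents, Lemma \ref{l:good}(a) and (S3) give $|\varphi_i|\le C\rho_i\theta_i^5\le CL\Lambda_i^{10}\rho_i\theta_i^5$. Both bounds are $o(1)L\rho_i\theta_i^4$.
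\end{proof}

\begin{proof}[Proof of Theorem \ref{t:limit}]
Let $e=E+r$. By \eqref{e:E} and \eqref{e:r}, $\dot e=\Delta e+v+\varphi$. A reported agent is fast and has $h_i\le\tau$ by \eqref{e:times}. So every sampling time is an end of one of its windows, and $e$ and $E$ generate the same packets. Thus $v$ is also the response of the controller to $e$.

On $\mathcal G_i$ we have $|e_i|\ge\rho_i\theta_i^4-w_i\ge\frac12\rho_i\theta_i^4$, and hence $|\varphi_i|\le L|e_i|$. Define $M_i=\varphi_ie_i^\top/|e_i|^2$ on $\mathcal G_i$ and $M_i=0$ elsewhere. These matrices are measurable, have norm at most $L$, and satisfy $\varphi_i=M_ie_i$. So $e$ is the closed-loop solution for the drifts $M_i(t)x$. Its initial state $E(0)$ is bounded independently of the controller. It does not tend to zero, because for a fast agent the set $\mathcal G_i$ meets every window.
\end{proof}

\begin{remark}
The proof is unchanged if all agents at distance at least $n-1$ from agent $0$ are reported. It does use that the data are sampled and that the drifts may differ between agents, vary rapidly in time and mix the three coordinates. It also uses that the followers' relative measurements enter only through $\alpha\Delta e$. One-sided protocols such as that of \cite{SF22}, and schemes in which followers relay their measurements, are not covered.
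\end{remark}

\section{The delay limit and the range of a leader}\label{s:law}

For a given ring and set of leaders, let $\tau^*$ be the supremum of the values $\tau_M$ for which some broadcast controller deploys the agents.

\begin{theorem}\label{t:law}
Consider the system \eqref{e:sys} with the drifts \eqref{e:f}. There are absolute constants $c,C>0$ such that the following statements hold.
\begin{enumerate}
\item[(i)] For fixed $\alpha,L>0$, uniformly in $N$ and in the positions of the leaders,
\[
\tau^*=\exp\Big(-\Big(\frac\pi2+o(1)\Big)\sqrt n\Big),\qquad n\to\infty .
\]
The static controller \eqref{e:ctrl} attains this exponent with any fixed decay rate. As $\tau_M\to0$, the largest ring that $m$ suitably placed leaders can deploy has $(8/\pi^2+o(1))\,m\ln^2(1/\tau_M)$ agents.
\item[(ii)] Let $L\le\alpha$ and $L\tau_M\le2^{-11}$, and put
\[
n_*=\sqrt{\frac\alpha L}+\ln^2\frac1{L\tau_M}.
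\]
If $n\le cn_*$, a static controller has decay rate $L$. If $n\ge Cn_*$, no broadcast controller deploys the agents.
\item[(iii)] Let there be one leader, and let $\alpha=a(N/2\pi)^2$ with $a,L>0$ fixed. If $a\ge CL$, then $\tau^*\ge c/L$ for all $N$. If $a\le cL$, then for all large $N$,
\[
\ee^{-1.12\sqrt N}\le\tau^*\le\ee^{-\sqrt N}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Theorem \ref{t:design} gives $\ln(1/\tau^*)\le\frac\pi2\sqrt n+O(\ln n)$. Theorem \ref{t:limit}, with $\min\{L,\alpha\}$ in place of $L$ and arbitrarily small $\varepsilon$, gives the opposite bound. The largest ring in which every agent is within distance $n$ of one of $m$ leaders has $m(2n+1)$ agents.

(ii) The second claim follows from Theorem \ref{t:limit}. For the first, take $\delta=L$. If $\alpha\ge2^{11}Ln^2$, Theorem \ref{t:strong} applies. Otherwise $\sqrt{\alpha/L}\le46n$, and for small $c$ the inequality $n\le cn_*$ implies $n\le2c\ln^2(1/(L\tau_M))$. In this case $M\le2^{14}Ln^2$, so $40n^3M\ee^{\frac\pi2\sqrt n}\le L\ee^{C'\sqrt n}$ with an absolute constant $C'$. Thus \eqref{e:suff} holds if $c$ is small.

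(iii) Here $n^2/\alpha\le\pi^2/a$, so the first claim follows from Theorem \ref{t:strong} with $\delta=L$. The lower bound in the second claim follows from Theorem \ref{t:design}, since $M=O(N^2)$ and $\pi/\sqrt8<1.12$. For the upper bound, take $\tau_M=\ee^{-\sqrt N}$ and $4/\pi^2+\varepsilon=0.45$. The right-hand side of \eqref{e:nec} is then $(0.45+C_\varepsilon\sqrt{a/L}/(2\pi)+o(1))N$. It is below $\lfloor N/2\rfloor$ for small $a/L$ and large $N$.
\end{proof}

\begin{remark}
Part (iii) shows that, for uncertain agents, a lower bound on the diffusion coefficient is not an artifact of the Lyapunov method or of static feedback. When $a\le cL$, each finite ring can be deployed over a sufficiently fast network, but no positive delay bound works for all $N$.
\end{remark}

\section{Conclusion}\label{s:concl}

We studied a ring of first-order agents with symmetric local coupling and unknown Lipschitz drifts, driven by sampled and delayed leader broadcasts. For fixed coupling and uncertainty, the admissible delay is $\exp(-(\pi/2+o(1))\sqrt n)$, and static gains attain the best exponent among all broadcast controllers. The range of a leader grows like the square root of the local gain, but only like the squared logarithm of the network speed. The constants in the diffusive term were not optimized. Whether the PDE scaling has a single critical ratio $a/L$, and what its value is, remains open.

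\end{document}
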